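# Certifying Deep Networks That Fit Noise, from Their Weights and Training Set Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network interpolates noisy labels, its training error says nothing about its true error. We give a two-sided bound on the true error of an unaltered network, computed from its weights and its training set. It needs no held-out data, no unlabeled data and no retraining. It is valid for every distribution and every way of choosing the weights. The bound removes from each first-layer preactivation the part that a sample contributed to itself, and it measures how much the training inputs overlap.

Let $v$ be the test error caused by interpolating pure noise with minimum norm, on half the sample. For every distribution, the bound has width $\tilde O(\sqrt v+n^{-1/2})$ on all networks whose first layer lies in the span of the data and whose preactivations and upper layers have bounded scale. Benign overfitting can therefore be certified from the training set, with no Gaussian, independence or moment assumption on the inputs. The rate is optimal up to logarithms. For Gaussian inputs we also prove the converse: such models can be evaluated from their training set exactly when $v\to0$.

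## 1 Introduction

Overparameterized models can fit noisy labels and still predict well (Bartlett et al., 2020; Frei et al., 2022). Certifying that a particular trained model does so has been much harder. Most non-vacuous bounds concern a randomized or compressed version of the model (Dziugaite and Roy, 2017; Lotfi et al., 2024). Recent certificates for the original model use fresh data (Bazinet et al., 2026; Göring et al., 2026).

Than and Phan (2025) asked for a certificate that applies to the unaltered network, uses only the training set, and assumes nothing about training. They proposed that the geometry of the data should take the place of model capacity. Their bound is false as stated, because it also certifies a lookup table (Section 3.1).

Other results suggest that the goal is out of reach for interpolating models. Uniform convergence of the training loss fails for them (Nagarajan and Kolter, 2019). So do margin bounds (Glasgow et al., 2023) and bounds that read only the fitted model (Bartlett and Long, 2021). No function of the model and the sample is tight for all distributions (Gastpar et al., 2024). This leaves the following question.

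**When do the weights and the training set of a network determine its true error, even though the network has memorized that set?**

We answer it for networks that memorize in their first trained layer. Data geometry does decide the matter, and the relevant quantity is the one that governs benign overfitting.

- *First*, we prove a computable bound that holds for all distributions and all weights at once (Theorem 1). It does not involve the norm of the first-layer weights in the span of the data, the input dimension or the width.
- *Second*, we prove that the bound is asymptotically exact on every input distribution where fitting noise is harmless (Theorem 2).
- *Third*, we prove that its rate is nearly optimal and that, for Gaussian inputs, harmlessness is necessary for any method (Theorem 3).

We also give a task on which our bound converges to the Bayes error, while every accurate classifier has description length far above the sample size.

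*Organization:* Section 2 states the bounds, Section 3 evaluates them on examples, and Section 4 discusses limitations. Appendices A and B contain the proofs, and Appendix C reviews related work.

**Table 1.** What different approaches require.

| Approach | Model certified | Extra information | Tight for models that fit noise |
|---|---|---|---|
| Weight norms | original | none | no |
| Compression, PAC-Bayes | modified | none | not in general (Section 3.2) |
| Bazinet et al. (2026) | original | fresh unlabeled data | if a close certifiable surrogate exists |
| Koehler et al. (2021) | original, linear | input covariance | for benign Gaussian inputs |
| This paper | original | none | for all benign inputs |

## 2 Error bounds

*Notations:* The sample $S=((x_j,y_j))_{j\le n}$ is i.i.d. from $P$, and $n=2m$. Inputs lie in a separable Hilbert space, so they may be raw data or the output of a fixed feature map. The loss $\ell(a,y)\in[0,1]$ is Lipschitz in $a\in\mathbb R$, and $F(P,h)=\mathbb E\,\ell(h(x),y)$. The letters $C,c$ denote positive universal constants, and $0<\delta\le1/2$. We make the usual measurability assumptions.

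Let $w_t(x)\in\mathbb R^t$ be the shortest vector $w$ such that $\sum_{j\le t}w_jx_j$ is the orthogonal projection of $x$ on $\mathrm{span}(x_1,\dots,x_t)$. Minimum-norm least squares on $t$ samples predicts $\sum_j w_t(x)_j\,y_j$. For a fresh input $x$, put
$$v_t=\mathbb E\min\{1,\|w_t(x)\|^2\}.$$
This is the truncated variance of the prediction when the labels are pure unit noise. We call a sequence of input distributions *benign* if $v:=v_m+v_{m+1}\to0$.

A network has any number of first-layer neurons
$$f_k(x)=\langle u_k,\psi(x)\rangle+\langle\theta_k,x\rangle,\qquad \theta_k=\sum_{j\le n}\alpha_{kj}x_j .$$
Here $\psi$ is a fixed map into a Hilbert space, which accounts for weights outside the span of the data (Remark 1). Above these neurons are $L\ge0$ layers of any width. A unit in layer $l$ has the form $\sum_k c_k\varphi(g_k)$, where the $g_k$ belong to the previous layer and $\sum_k|c_k|\le B_l$. The activation $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. The output $h$ is a unit of the last layer, so $L=0$ gives linear and kernel models.

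We fix $\varphi,L,B_1,\dots,B_L$ and set $\Lambda=\mathrm{Lip}(\ell)\prod_lB_l$. For ReLU networks one can always rescale to $B_l=1$.

### 2.1 General bound

Call the first $m$ samples the *pilot half*, and let $T$ index the other $m$. The split is made only for the certificate; the network is trained on both halves. Let $x^\perp$ be the component of $x$ orthogonal to the pilot inputs. Define the *overlap* and the *self-influence* by
$$\nu(x,x')=\frac{\langle x^\perp,x'^\perp\rangle}{\|x'^\perp\|^2},\qquad r_{ki}=\alpha_{ki}\|x_i^\perp\|^2\quad(i\in T),$$
with $\nu(x,x')=0$ if $x'^\perp=0$.

Let $\tilde h_i$ be the output of the upper layers when they are fed the values $f_k(x_i)-r_{ki}$. The *corrected training loss* is
$$\tilde F(S,h)=\frac1m\sum_{i\in T}\ell(\tilde h_i,y_i).$$

A few samples, such as near duplicates, may have very large overlap or self-influence. We allow any set $J\subseteq T$ to be declared exceptional, and put
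$$\hat V(J)=\frac1m\Big(|J|+\sum_{i\in T\setminus J}\big(\|\psi(x_i)\|^2+\|w_m(x_i)\|^2\big)+\sum_{\substack{i,j\in T\setminus J\\ i\ne j}}\nu(x_i,x_j)^2\Big),$$
$$R(h,J)^2=\max_k\frac1m\Big(\|u_k\|^2+\sum_{j\le m}\langle\theta_k,x_j\rangle^2+\sum_{i\in T\setminus J}\big(f_k(x_i)^2+r_{ki}^2\big)\Big).$$

**Theorem 1.** *For every $P$, with probability at least $1-\delta$, the following holds for all networks $h$, all choices of their coefficients, and all $J\subseteq T$:*
$$\big|F(P,h)-\tilde F(S,h)\big|\le C\Big(\Lambda R(h,J)+\ln\frac e\eta\Big)\sqrt\eta, \tag{1}$$
*where $\eta=\min\{1,\ \hat V(J)+(L+\ln(n/\delta))/m\}$.*

The bound has three notable features.

- *No assumption on training.* The weights may be chosen by an adversary who knows both $S$ and $P$.
- *Geometry in place of capacity.* The term $\hat V$ depends only on the training inputs. The weights $\theta_k$ enter only through preactivations and self-influences.
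- *Two-sided control.* A model that only memorizes is certified to be bad. If distinct inputs are orthogonal and $\psi=0$, the correction erases every preactivation, which is what happens at test time.

**Remark 1 (weights outside the span).** Gradient descent and SGD, with or without momentum and weight decay, keep each first-layer weight vector in the span of the inputs and of its initial value $\theta_k^0$. Such networks are covered by $\psi(x)=m^{-1/2}(\langle\theta^0_k,x\rangle)_k$. If $p$ initial preactivations have unit scale, this adds about $p/m$ to $\hat V$. Taking $\psi(x)$ to be a fixed multiple of $x$ covers arbitrary weights.

**Remark 2 (choosing $J$).** A nearly optimal $J$ can be found in polynomial time. Relax the indicator of $J$ to $s\in[0,1]^T$. Weight single-index terms by $1-s_i$ and pair terms by $(1-s_i-s_j)_+$. Minimizing $\hat V$ subject to a bound on $R^2$ is then a linear program. Rounding to $J=\{i:s_i\ge1/3\}$ loses at most a factor 3 in each.

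### 2.2 Tightness on every benign distribution

Theorem 1 is useful only if $\hat V$ is small and $R$ is moderate. Neither is evident, since the Gram matrix may be arbitrarily ill-conditioned and the coefficients $\alpha_{kj}$ arbitrarily large. Define the scale of the preactivations by
$$\rho(h)^2=\max_k\Big(\frac1n\sum_{j\le n}f_k(x_j)^2+\mathbb E f_k(x)^2\Big).$$
This quantity appears only in the analysis. The certificate does not use it.

**Theorem 2.** *Let $\psi=0$ and $\eta_0=\min\{1,\ v/\delta+(L+\ln(n/\delta))/m\}$. For every $P$, with probability at least $1-\delta$, there is a single set $J$ such that*
$$\hat V(J)\le C\eta_0\ln(e/\eta_0)\qquad\text{and}\qquad R(h,J)\le C\rho(h)$$
*for all networks and all choices of their coefficients. For this $J$, the right side of (1) is at most*
$$C\,\big(\Lambda\rho(h)+1\big)\sqrt{\eta_0}\,\ln^{3/2}(e/\eta_0). \tag{2}$$

The logarithm in (2) is of $1/\eta_0$ and not of $n$. The width therefore vanishes however slowly $v$ does.

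**Corollary 1 (benign overfitting is certifiable).** *Let $P_n$ be any distributions with $|y|\le1$ and $\mathrm{Var}(y\mid x)\ge\sigma^2>0$. Suppose that the minimum-norm least squares fit $\hat\theta_t$ satisfies $\mathbb E(\langle\hat\theta_t,x\rangle-\mathbb E[y\mid x])^2\to0$ for $t\in\{m,m+1,n\}$. Then, for a fixed loss and a fixed $\delta$, the width of the best certificate (1) for $\hat\theta_n$ tends to zero in probability. The same holds uniformly over networks of fixed depth with $\psi=0$ and bounded $\Lambda\rho(h)$.*

*Proof sketch and technical novelty.* Full proofs are in Appendix A. They rest on three steps.

1. Add a ghost sample and set the diagonal of the overlap matrix to zero. Corrected values on training points and true values on ghost points then become the same linear function of the model's coefficients. This restores symmetrization.
2. The overlap $\nu(x,x')$ is one coordinate of $w_{m+1}(x)$. Exchangeability therefore bounds $\hat V$ by $v$, with no random matrix estimate.
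3. All ill-conditioning is confined to a subspace of dimension $O(mv)$. We show that a random half of the coordinates controls any such subspace, once a few coordinates are deleted (Lemma 5). The failure probability is small enough for a union bound over $J$.

### 2.3 Lower bound

Let $x\sim N(0,\Sigma)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and tail sums $\tau_k=\sum_{i>k}\lambda_i$. Under $P_\beta$, let $y=\langle\beta,x\rangle+N(0,1)$. Use the loss $\ell(a,y)=1-e^{-(a-y)^2/2}$. Call a linear model $h=\langle\theta,\cdot\rangle$ *admissible* if $\theta$ lies in the span of the training inputs and $\rho(h)\le1$.

**Theorem 3.** *Let $n\ge C$, $1\le k\le n/4$ and $\lambda_k>0$. For every estimator $\hat F(S,h)$, even one that knows $\Sigma$, there is a $\beta$ such that, with probability at least $1/4$, some admissible $h$ satisfies*
$$|\hat F(S,h)-F(P_\beta,h)|\ge c\sqrt{k/n}\,\min\{1,\ n\lambda_k/\tau_k\}.$$

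For $\Sigma=I_k$ with $k\le n/8$, the variance $v$ is of order $k/n$. So the rate $\sqrt v$ in (2) cannot be improved beyond logarithms.

Call a sequence $\Sigma_n$ *evaluable* if some estimator's largest error over admissible models tends to zero in probability, uniformly in $\beta$.

**Corollary 2.** *A sequence of Gaussian input distributions is evaluable if and only if it is benign. In that case $\tilde F$ is such an estimator.*

## 3 Evaluation on examples

### 3.1 Partitions

The computable bound of Than and Phan (2025, Theorem 2) adds to the training error a term that depends only on the cell counts of a partition. Take $x$ uniform on $[0,1]$, $y=1$, and 200 equal cells. Use their parameters $\alpha=100$, $\gamma=0.04^{-1/100}$ and $\delta=0.01$. As $n\to\infty$, the added term tends to $(\gamma^2\ln(25)/400)^{1/2}<0.1$.

Now consider the model that predicts 1 on the training inputs and 0 elsewhere. Its training error is 0 and its true error is 1, so the bound fails with probability tending to one. The gap in their proof is in Step 2 of their Appendix A.1, which treats the samples as i.i.d. after conditioning on the trained model.

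Their geometric quantities do reappear in our bound. Let the input be the one-hot code of a cell, and let the cells have masses $p_i$. Then $\|w_t(x)\|^2=1/n_i$ if the cell of $x$ holds $n_i\ge1$ samples, and it is 0 for an empty cell. This is at most $\min\{n_i,2/(n_i+1)\}$, so
$$v_t\le\sum_i\min\{tp_i^2,\ 2/t\}.$$
Light cells contribute their collision probability, and heavy cells contribute their number.

### 3.2 A task where no compression helps

Let $s$ be a uniform sign and $x=s\mu+N(0,I_d)$. Let $y$ be $s$ flipped independently with a fixed probability $q\in(0,1/2)$. Take $d=\lceil n^{3/2}\rceil$ and $\|\mu\|^2=n^{2/5}$.

**Proposition 1.** *Fix $\delta$ and let $n\to\infty$.*

*(a) For every $\mu$, $v=O(n^{-1/2})$. So (2) vanishes for all networks of fixed depth with $\psi=0$ and $\Lambda\rho(h)\le n^{1/5}$.*

*(b) With probability tending to one, the model $\theta=d^{-1}\sum_jy_jx_j$ classifies every noisy training label correctly, and (1) certifies that its classification error is at most $q+o(1)$.*

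*(c) Fix $\epsilon\in(0,1/4)$ and any prior $\pi$ on classifiers of any form. For all but a vanishing fraction of directions $\mu$, every posterior with average error at most $1/2-2\epsilon$ has KL divergence at least $c\epsilon^3n^{11/10}-\ln2$ from $\pi$.*

By (c), a PAC-Bayes or description-length bound with a data-independent prior is vacuous here, however the model is quantized, compressed or retrained. By (b), the unaltered interpolator is certified at the Bayes error.

## 4 Conclusion and Discussion

Memorization does not prevent a model from being evaluated on its own training set. Once each sample's influence on itself is removed, uniform convergence holds on every benign distribution, and the sample shows how accurate it is. For Gaussian inputs, no method does this on a larger set of distributions.

The results have limits. The upper layers are controlled by their norms, so memorization in deep learned features is not covered. Taking tangent features as inputs covers all layers of a linearized network, but nothing more. The converse is proved only for Gaussian inputs. The constant in (1) can be read off the proof but is not optimized, and we claim no numerical certificate for ImageNet models.

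## A Proofs for main results

**Setup.** Condition on the pilot half and draw $m$ ghost samples, indexed by $T'$. Let $\Omega=T\cup T'$, listed in random order. Given these $2m$ points, $T$ is a uniform $m$-subset of $\Omega$.

We prove probability bounds for $T=\{i:\sigma_i=1\}$, where the $\sigma_i$ are independent uniform signs. Since $\Pr(|T|=m)\ge1/(2m+1)$, passing to a uniform $m$-subset multiplies failure probabilities by at most $2m+1$.

For $i\in\Omega$, put $a_i=(\psi(x_i),w_m(x_i))$. Put $N_{ij}=\nu(x_i,x_j)$ for $i\ne j$, and $N_{ii}=0$. For $J\subseteq U\subseteq\Omega$, define
$$D(U,J)=|J|+\sum_{i\in U\setminus J}\|a_i\|^2+\sum_{i,j\in U\setminus J}N_{ij}^2,\qquad D(U)=\min_J D(U,J).$$
Then $D(T,J)=m\hat V(J)$ and $D(T)\le D(\Omega)$. Write $D^*=D(\Omega)$, and let $J^*$ attain it. Both are chosen without reference to $T$.

Let $\xi(s)=s\max\{1,\ln(em/s)\}$ and $\xi(0)=0$. The function $\xi$ is increasing, and $\xi(s)/s$ is nonincreasing. The set $\Omega$ has at most $e^{2\xi(k)}$ subsets of size $k$, so
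$$\sum_{J\subseteq\Omega}e^{-2\xi(|J|)}\le2m+1. \tag{3}$$

Consider a neuron $f=\langle u,\psi\rangle+\langle\theta,\cdot\rangle$. Let $b=(\langle\theta,x_j\rangle)_{j\le m}$, and extend its self-influence $r$ by zero on $T'$. Splitting $x$ into its pilot projection and $x^\perp$ gives
$$\langle\theta,x\rangle=\langle w_m(x),b\rangle+\sum_{j\in T}r_j\,\nu(x,x_j).$$
Since $r_i\,\nu(x_i,x_i)=r_i$, we obtain
$$f(x_i)-r_i=\langle a_i,(u,b)\rangle+(Nr)_i\qquad\text{for all } i\in\Omega. \tag{4}$$
Denote this vector by $\tilde f\in\mathbb R^\Omega$. It holds the corrected values on $T$ and the true values on $T'$.

### Proof of Theorem 1

Let $t=C\ln(n/\delta)$ with $C$ large.

**Step 1: a decomposition that does not depend on $T$.** Fix any $J\subseteq\Omega$. Put $K=\Omega\setminus(J\cup J^*)$ and $s_J=2D^*+|J|+t$.

Let $A$ be the operator with rows $(a_i,(N_{ij})_{j\in K})$ for $i\in K$. Then $\|A\|_F^2\le D^*$. Split its singular value decomposition at level 1. This gives $A=A_0+A_1$ with $\|A_0\|\le1$, $\|A_0\|_F^2\le D^*$ and $\operatorname{rank}A_1\le D^*$.

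Let $E_J\subseteq\mathbb R^K$ be spanned by the range of $A_1$ and the columns $(N_{ij})_{i\in K}$ with $j\in J\cup J^*$. Then $\dim E_J\le2D^*+|J|$. By (4), every neuron satisfies
$$\tilde f_K=A_0(u,b,r_K)+\zeta\qquad\text{for some }\zeta\in E_J. \tag{5}$$

**Step 2: controlling $\zeta$ on the ghost sample.** Apply Lemma 5 to each $E_J$, extended by zeros, with parameter $t+2\xi(|J|)$. By (3), the following holds outside an event of probability $(2m+1)e^{-t}$. Every $J$ has a set $H$ with $|H|\le C\xi(s_J)$ and
$$\|\zeta_{K\setminus H}\|\le7\|\zeta_{K\cap T}\|\qquad\text{for all }\zeta\in E_J.$$

Now let $J\subseteq T$ and $R(h,J)\le R$. Each neuron of $h$ has $\|(u,b,r_K)\|\le R\sqrt m$ and $\|\tilde f_{K\cap T}\|\le2R\sqrt m$. So (5) gives $\|\zeta_{K\cap T}\|\le3R\sqrt m$, and hence $\|\zeta_{K\setminus H}\|\le21R\sqrt m$.

Let $O$ be an orthonormal basis of the restriction of $E_J$ to $K\setminus H$. Let $M=[A_0,O]/\sqrt2$, keeping only the rows in $K\setminus H$. Then $\|M\|\le1$, $\|M\|_F^2\le s_J$, and
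$$\tilde f_{K\setminus H}\in\{M\omega:\|\omega\|\le CR\sqrt m\}.$$
This ellipsoid is determined by $(\Omega,J,H,R)$.

**Step 3: a union bound.** Apply Lemma 6 to the ellipsoid of every pair $(J,H)$ and every level $R\in\{2^j/\Lambda:0\le j\le m\}$, with parameter $t+2\xi(|J|)+2\xi(|H|)$. By (3), the total failure probability is at most $2(m+1)(2m+1)^2e^{-t}$.

We may assume $\eta<1$ and $\Lambda R(h,J)\le\sqrt m$, since otherwise (1) is trivial. Choose a level $R\ge R(h,J)$ with $\Lambda R\le2\Lambda R(h,J)+1$.

Let $\ell_i$ be the loss at $i\in\Omega$ when the upper layers are fed the values $\tilde f_{k,i}$. At most $C\xi(s_J)$ indices lie outside $K\setminus H$. Therefore
$$\Big|\sum_{i\in\Omega}\sigma_i\ell_i\Big|\le C\Lambda R\sqrt{m(s_J+L)}+C\sqrt{m\,\xi(\xi(s_J))}+C\xi(s_J). \tag{6}$$

By Lemma 4, outside an event of probability $e^{-t}$ we have $D^*\le24m\hat V(J)+192t$ for all $J\subseteq T$. Then $s_J+L\le Cm\eta$, so
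$$\xi(s_J)\le Cm\eta\ln(e/\eta),\qquad \xi(\xi(s_J))\le Cm\eta\ln^2(e/\eta).$$

When $|T|=m$, the left side of (6) is $m$ times the distance between $\tilde F(S,h)$ and the average loss of $h$ on the ghost sample. This proves (1) with that average in place of $F(P,h)$. By the choice of $t$, the failure probability is at most $\delta/2$, including the factor $2m+1$.

**Step 4: removing the ghost sample.** Suppose that (1), with its constant increased by 1, fails on $S$ for some $(h,J)$. Fix such a pair. By Chebyshev's inequality, the ghost average is within $m^{-1/2}\le\sqrt\eta$ of $F(P,h)$ with probability at least $3/4$. In that case the conclusion of Step 3 fails. So such samples $S$ have probability at most $2\delta/3$. ∎

### Proof of Theorem 2

If $\eta_0=1$, take $J=T$. Assume now that $\eta_0<1$.

**Step 1: $\mathbb E D^*\le24mv$.** This expectation includes the pilot half. Call $x$ *good* if $\|w_m(x)\|\le1$.

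Let $x,x'$ be fresh inputs and $\nu=\nu(x,x')$. Let $w^+\in\mathbb R^{m+1}$ be the vector $w_{m+1}(x)$ computed from the pilot inputs and $x'$. If $x'^\perp\ne0$, the coefficient of $x'$ is forced to be $\nu$, and
$$w^+=\big(w_m(x)-\nu\,w_m(x'),\ \nu\big).$$
If both points are good, then $\|w^+\|\le1+\sqrt2|\nu|$, so $\max\{1,\|w^+\|^2\}\le6\max\{1,\nu^2\}$. For good points this gives
$$\min\{1,\nu^2\}\le\frac{6\,(w^+_{m+1})^2}{\max\{1,\|w^+\|^2\}}.$$
The inequality is trivial if $x'^\perp=0$. The $m+1$ coordinates of $w^+$ are exchangeable, so the right side has expectation $6v_{m+1}/(m+1)$.

For good $i\in\Omega$, let $q_i=\sum_{j\text{ good}}\min\{1,N_{ij}^2\}$. Declare exceptional the indices that are not good and those with $q_i\ge1$. This shows
$$D^*\le\sum_{i\in\Omega}\min\{1,\|w_m(x_i)\|^2\}+\sum_{i\text{ good}}q_i .$$
Taking expectations gives $\mathbb ED^*\le2mv_m+24mv_{m+1}$.

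**Step 2: bounding the self-influence.** Let $K=\Omega\setminus J^*$, and let $A$ have rows $(w_m(x_i),(N_{ij})_{j\in K})$ for $i\in K$. Split its singular values at level $1/2$. This gives $A=[W_0,N_0]+A_1$ with $\|W_0\|,\|N_0\|\le1/2$ and $\operatorname{rank}A_1\le4D^*$.

Let $E_0$ be spanned by the range of $A_1$ and the columns $(N_{ij})_{i\in K}$ with $j\in J^*$. Put $E=(I+N_0)^{-1}E_0$. This subspace does not depend on $T$, and $\dim E\le5D^*$.

For any neuron, write $f_K=(f(x_i))_{i\in K}$. By (4),
$$(I+N_0)\,r_K\in f_K-W_0b+E_0 .$$
So $r_K=g+\zeta$, where $\zeta\in E$ and $\|g\|\le2\|f_K\|+\|b\|$. Since $r$ vanishes on $T'$, we have $\|\zeta_{K\cap T'}\|\le\|g\|$.

Apply Lemma 5 to $E$ with $T'$ in the role of $T$ and $t=C\ln(n/\delta)$. It gives a set $H$, the same for all neurons, with $\|r_{K\setminus H}\|\le8\|g\|$.

Combine this with Markov's inequality for $D^*$. We obtain an event $\mathcal E$ of probability at least $1-\delta/2$ on which $D^*\le96mv/\delta$ and the set $J'=T\cap(J^*\cup H)$ satisfies
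$$|J'|\le C\xi(m\eta_0),\qquad\sum_{i\in T\setminus J'}r_i^2\le C\Big(\sum_{j\le n}f(x_j)^2+\sum_{i\in T'}f(x_i)^2\Big) \tag{7}$$
for all coefficient vectors $\alpha$.

**Step 3: averaging over the ghost sample.** With probability at least $1-\delta$, the sample $S$ satisfies $\Pr(\mathcal E\mid S)\ge1/2$. Fix such an $S$ and let
$$J_1=\{i\in T:\Pr(i\in J'\mid S,\mathcal E)>1/2\}.$$
Then $|J_1|\le C\xi(m\eta_0)$. For each fixed $\alpha$, take the expectation of (7) given $S$ and $\mathcal E$. This yields
$$\frac12\sum_{i\in T\setminus J_1}r_i^2\le C\Big(\sum_{j\le n}f(x_j)^2+2m\,\mathbb Ef(x)^2\Big).$$

Let $J$ be the union of $J_1$ and a set attaining $D(T)$. Then $R(h,J)\le C\rho(h)$. Also $m\hat V(J)\le|J_1|+D(T)$, and $D(T)\le96mv/\delta$ because $D(T)\le D^*$ on $\mathcal E$. This gives the bound on $\hat V(J)$. Substituting both bounds into (1) gives (2). ∎

### Proof of Corollary 1

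Given all inputs, $\langle\hat\theta_t,x\rangle$ has variance at least $\sigma^2\|w_t(x)\|^2$. So the hypothesis forces $v\to0$.

The vector $\hat\theta_n$ lies in the span of the inputs. Its training predictions are a projection of the label vector, so their mean square is at most 1. Its population mean square is bounded in probability, by the hypothesis at $t=n$. Apply Theorem 2 with a confidence parameter that tends to zero slowly enough. ∎

### Proof of Theorem 3

We use the following fact (Davidson and Szarek, 2001). If $k\le t/4$, all singular values of a $t\times k$ standard Gaussian matrix lie in $[\sqrt t/4,\,2\sqrt t]$ with probability at least $1-2e^{-t/32}$.

Write the data matrix as $X=[Z\Delta^{1/2},X']$. Here $Z$ is an $n\times k$ standard Gaussian matrix, $\Delta=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, and $X'$ holds the remaining coordinates. Draw $u\sim N(0,I_k/n)$ and set $\beta=(\Delta^{-1/2}u,0)$.

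Given $S$, the vector $u$ is Gaussian with covariance $(nI+Z^\top Z)^{-1}$ and a mean $\hat u$ that depends only on $Z$ and the labels. Let $u'=2\hat u-u$. Then $(S,u')$ has the same law as $(S,u)$. Put
$$e_0=\frac{u-u'}{\|u-u'\|},\qquad\alpha=Z(Z^\top Z)^{-1}\Delta^{-1}e_0,\qquad\theta_0=X^\top\alpha .$$
For $x=(\Delta^{1/2}z,x')$, we have $\langle\theta_0,x\rangle=\langle e_0,z\rangle+\langle X'^\top\alpha,x'\rangle$. The training predictions are $Ze_0+X'X'^\top\alpha$.

The vector $\alpha$ is independent of $X'$. Let $\kappa=\tau_k/(n\lambda_k)$. On the singular value event, $\|\alpha\|\le4/(\sqrt n\lambda_k)$. Averaging over $X'$ then gives
$$\mathbb E\langle X'^\top\alpha,x'\rangle^2=\|\alpha\|^2\sum_{i>k}\lambda_i^2\le16\kappa,$$
$$\frac1n\mathbb E\|X'X'^\top\alpha\|^2=\frac{\|\alpha\|^2}n\Big(\tau_k^2+(n+1)\sum_{i>k}\lambda_i^2\Big)\le16(\kappa^2+2\kappa).$$
On the same event, the conditional covariance of $u-u'$ is at least $4I/(5n)$. By Markov's inequality and the lower tail of the chi-square law, with probability at least $1/2$ we have
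$$\rho(\theta_0)\le C_1(1+\kappa),\qquad\|u\|,\|u'\|\le C,\qquad\|u-u'\|\ge c\sqrt{k/n}.$$

On this event, both models $\pm a\theta_0$ with $a=1/(C_1(1+\kappa))$ are admissible. Their squared-error risks under $u'$ and under $u$ differ by
$$\pm2a\|u-u'\|+\|u'\|^2-\|u\|^2 .$$
For one of the two signs, this is at least $2a\|u-u'\|$ in absolute value.

A linear model with squared-error risk $s$ has $F=1-(1+s)^{-1/2}$, and here $s\le C$. So the two values of $F$ differ by at least $ca\sqrt{k/n}$. The estimate $\hat F(S,h)$ misses one of them by at least half this amount. Since $(S,u)$ and $(S,u')$ have the same law, such a miss occurs under $u$ with probability at least $1/4$. Some fixed $u$ attains this probability. ∎

### Proof of Corollary 2

A benign sequence is evaluable by Theorems 1 and 2.

Conversely, suppose the sequence is evaluable. Fix $\epsilon\in(0,1/16)$, let $k=\lceil\epsilon n\rceil$, and let $t\in\{m,m+1\}$. We use the notation above with $t$ rows, and follow the variance calculation of Bartlett et al. (2020).

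If $\lambda_k=0$, the inputs span fewer than $k$ dimensions. Keeping only those columns of $Z$, we have $\mathbb E_x\|w_t(x)\|^2=\operatorname{tr}(Z^\top Z)^{-1}\le Ck/t$ with probability tending to one.

Along the remaining $n$, Theorem 3 forces $n\lambda_k/\tau_k\to0$. Put $G'=X'X'^\top$ and $G=Z\Delta Z^\top+G'$. Bernstein's inequality on a net of the sphere gives
$$\|G'-\tau_kI\|\le C\big(\sqrt{n\lambda_k\tau_k}+n\lambda_k\big)=o(\tau_k)$$
with probability tending to one. With $\Sigma'$ the covariance of $x'$,
$$\mathbb E_x\|w_t(x)\|^2=\|G^{-1}Z\Delta\|_F^2+\|G^{-1}X'\Sigma'^{1/2}\|_F^2 .$$

The matrix $G^{-1}Z\Delta=G'^{-1}Z(\Delta^{-1}+Z^\top G'^{-1}Z)^{-1}$ has rank at most $k$ and norm at most $C/\sqrt t$. So the first term is at most $Ck/t$. The second term is at most $4\|X'\Sigma'^{1/2}\|_F^2/\tau_k^2$, whose mean is at most $4n\lambda_k/\tau_k\to0$.

In both cases $\limsup v_t\le C\epsilon$. Let $\epsilon\to0$. ∎

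### Proof of Proposition 1

(a) For $t\le n$, the Gram matrix $G=XX^\top$ dominates the Gram matrix of the components orthogonal to $\mu$. So $G\succeq(d/2)I$ except with probability $2e^{-cd}$. Moreover $w_t(x)=G^{-1}Xx$, and
$$\mathbb E\|Xx\|^2=t\operatorname{tr}\big((I+\mu\mu^\top)^2\big)=O(nd).$$
Hence $v_t=O(n/d)$.

(b) We have $\theta=a\mu+g$, where $a=(1-2q+o(1))\,n/d$ and $g\sim N(0,nI/d^2)$. So with probability tending to one,
$$\langle\theta,\mu\rangle=(1-2q+o(1))\,n^{-1/10},\qquad\|\theta\|=O(n^{-1/4}).$$
These estimates hold simultaneously for the vectors $\theta_{-i}$ that omit the $i$th term, and $\theta_{-i}$ is independent of $x_i$. Therefore, uniformly in $i$,
$$y_i\langle\theta,x_i\rangle=\|x_i\|^2/d+y_i\langle\theta_{-i},x_i\rangle=1+o(1).$$
It follows that all labels are fitted and $\rho(h)=1+o(1)$.

Take the ramp loss $\min\{1,(1-n^{3/20}ya)_+\}$, which dominates the classification error. A fresh margin equals $ys\langle\theta,\mu\rangle+N(0,\|\theta\|^2)$, so $F(P,h)\to q$. Apply Theorems 1 and 2 with confidence parameter $1/\ln n$. Both the estimation error and the width are $O(n^{-1/10}\ln^2n)$.

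(c) Fix a classifier. Its error is a 1-Lipschitz function of $\mu$, because the total variation distance between $N(\mu,I)$ and $N(\mu',I)$ is at most $\|\mu-\mu'\|$. Its errors at $\mu$ and $-\mu$ sum to 1, so $1/2$ is a median over directions.

By Lévy's concentration inequality on the sphere, the error is at most $1/2-\epsilon$ for a fraction at most $2\exp(-c\epsilon^2d/\|\mu\|^2)$ of directions. By Markov's inequality, for all but a vanishing fraction of directions, the set $\mathcal C$ of classifiers with error at most $1/2-\epsilon$ has $\pi(\mathcal C)\le\exp(-c\epsilon^2n^{11/10})$.

A posterior with average error at most $1/2-2\epsilon$ gives $\mathcal C$ mass at least $2\epsilon$. By data processing, its KL divergence from $\pi$ is at least $2\epsilon\ln(1/\pi(\mathcal C))-\ln2$. ∎

## B Supporting theorems and lemmas

Throughout, the points of $\Omega$ are fixed, $T=\{i:\sigma_i=1\}$ for independent uniform signs, and $t\ge1$.

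### B.1 Geometry of a random half

**Lemma 4.** *With probability at least $1-e^{-t}$, $D(\Omega)\le24D(T)+192t$.*

*Proof.* Call an *item* either a single index $i$, with cost $\|a_i\|^2$, or an ordered pair $i\ne j$, with cost $N_{ij}^2$. Give each item a weight between 0 and its cost. The *load* of an index is the total weight of the items containing it. Choose the weights to maximize their sum $Y$, subject to every load being at most 1.

At most $2Y$ indices have load exactly 1. An item that avoids these indices has weight equal to its cost, since otherwise its weight could be increased. Declaring these indices exceptional gives $D(\Omega)\le3Y$.

Let $Y_T$ be the total weight of the items contained in $T$. For any $J\subseteq T$, the items meeting $J$ weigh at most $|J|$. So $Y_T\le D(T,J)$, and hence $Y_T\le D(T)$.

We have $\mathbb EY_T\ge Y/4$. Flipping $\sigma_i$ changes $Y_T$ by at most the load of $i$, and the squared loads sum to at most $2Y$. McDiarmid's inequality gives $\Pr(Y_T\le Y/8)\le e^{-Y/64}$.

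If $Y\le64t$, then $D(\Omega)\le192t$. Otherwise $D(\Omega)\le24D(T)$ with probability at least $1-e^{-t}$. ∎

### B.2 Subspaces

We use the sparsification theorem of Batson et al. (2012, Theorem 3.1). For any finite family $g_i\in\mathbb R^d$, there are weights $s_i\ge0$, at most $4d$ of them nonzero, with
$$\sum_ig_ig_i^\top\preceq\sum_is_ig_ig_i^\top\preceq9\sum_ig_ig_i^\top .$$

**Lemma 5.** *Let $E\subseteq\mathbb R^\Omega$ be a fixed subspace of dimension $d$. With probability at least $1-e^{-t}$, there is a set $H$ with $|H|\le C(\xi(d+1)+t)$ such that $\|\zeta_{\Omega\setminus H}\|\le7\|\zeta_T\|$ for all $\zeta\in E$.*

*Proof.* Let $g_i\in\mathbb R^d$ be the rows of a basis matrix of $E$, and let $Q_T=\sum_{i\in T}g_ig_i^\top$.

Sparsify the vectors $(g_i,1)$ for $i\in T$, and round the weights up to integers $k_i$. The matrix $Q=\sum_ik_ig_ig_i^\top$ then satisfies $Q_T\preceq Q\preceq10Q_T$. At most $4(d+1)$ of the $k_i$ are nonzero, and the added coordinate shows that $\sum_ik_i\le20m$. So $Q$ belongs to a family $\mathcal Q$, fixed in advance, of size
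$$|\mathcal Q|\le\sum_{j\le4(d+1)}\binom{2m}j\binom{20m}j\le e^{C\xi(d+1)}.$$

Put $p=t+\ln|\mathcal Q|$. Call $Q\in\mathcal Q$ *likely* if $\Pr(Q_T\preceq Q)\ge e^{-p}$. With probability at least $1-e^{-t}$, every member of $\mathcal Q$ that dominates the realized $Q_T$ is likely.

Fix a likely $Q$, and let $\pi_i=\Pr(i\in T\mid Q_T\preceq Q)$. The conditional law of the signs has KL divergence at most $p$ from the uniform law. The divergence from a product measure is at least the sum of the marginal divergences, so Pinsker's inequality gives
$$\sum_i2(\pi_i-1/2)^2\le p .$$
Hence $H=\{i:\pi_i<1/4\}$ has at most $8p$ elements.

Averaging the inequality $Q_T\preceq Q$ under the conditional law gives $\sum_i\pi_ig_ig_i^\top\preceq Q$. So $\sum_{i\notin H}g_ig_i^\top\preceq4Q$. For the matrix $Q$ built from the realized $T$, the right side is at most $40Q_T$. ∎

### B.3 Networks over an ellipsoid

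We use the contraction inequality of Ledoux and Talagrand (1991, eq. (4.20)). If $\Gamma$ is convex and nondecreasing, and the $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$, then for every bounded set of vectors $g$,
$$\mathbb E\,\Gamma\Big(\sup_g\sum_i\sigma_i\varphi_i(g_i)\Big)\le\mathbb E\,\Gamma\Big(\sup_g\sum_i\sigma_ig_i\Big).$$

**Lemma 6.** *Let $U\subseteq\Omega$, and let $M$ be a fixed operator into $\mathbb R^U$ with $\|M\|\le1$. Consider all networks whose first-layer value vectors lie in $\{M\omega:\|\omega\|\le a\}$. With probability at least $1-2e^{-t}$, their output vectors all satisfy*
$$\Big|\sum_{i\in U}\sigma_i\ell(h_i,y_i)\Big|\le2\Lambda a\sqrt{L+\|M\|_F^2}+2\sqrt{mt}.$$

*Proof.* We peel the layers as in Golowich et al. (2020). Let $Z_l$ be the supremum of $|\langle\sigma,g\rangle|$ over the value vectors $g$ of layer-$l$ units, divided by $B_1\cdots B_l$. Then $Z_0=a\|M^\top\sigma\|$.

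Take $\Gamma(s)=\exp(s_+^2/4a^2)$. The $\ell_1$ constraint, the two signs of the absolute value, and contraction give $\mathbb E\Gamma(Z_l)\le2\,\mathbb E\Gamma(Z_{l-1})$.

Let $\gamma$ be a standard Gaussian vector in the range of $M^\top$, and let $s_j\le1$ be the singular values of $M$. Then
$$\mathbb E\Gamma(Z_0)=\mathbb E\,e^{\langle M\gamma,\sigma\rangle/\sqrt2}\le\mathbb E\,e^{\|M\gamma\|^2/4}=\prod_j(1-s_j^2/2)^{-1/2}\le e^{\|M\|_F^2/2}.$$
By Jensen's inequality, $\mathbb EZ_L\le2a\sqrt{L+\|M\|_F^2}$.

Apply contraction once more, to the functions $\ell(\cdot,y_i)-\ell(0,y_i)$. This gives
$$\mathbb E\sup_h\sum_i\sigma_i\ell(h_i,y_i)\le2\Lambda a\sqrt{L+\|M\|_F^2}.$$
Flipping one sign changes this supremum by at most 2. By McDiarmid's inequality, it exceeds its mean by $2\sqrt{mt}$ with probability at most $e^{-t}$. The same argument applies to $-\sigma$. ∎

## C Related work

**Removing a sample's own contribution** is an old idea. Jaakkola and Haussler (1999) drop a sample's term from a kernel expansion. Vapnik and Chapelle (2000) subtract its coefficient times a squared distance to a span, which is the form of our $r_{ki}$. Those results concern the leave-one-out error of the solution of a specified convex problem. Patil et al. (2021) prove that cross-validation is consistent for ridge and ridgeless regression in a random matrix model. Litman and Guo (2026) study self-influence along training trajectories. Theorem 1 differs in being uniform over all weights, with no assumption on the algorithm or the inputs.

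**Uniform convergence for interpolators** was recovered by Negrea et al. (2020) through surrogates that depend on the distribution, and by Koehler et al. (2021) for Gaussian inputs. These are the closest earlier results. Their bounds use knowledge of the distribution, whereas (1) is computed from the sample and is valid for all distributions.

**Impossibility results.** Gastpar et al. (2024) rule out bounds of the model and the sample that are tight for all distributions. Talwar (2026) shows that predictions on the training inputs suffice for evaluation only when the distribution is close to having small support. Our results show how much more becomes possible when the evaluator can read the weights.

**Techniques.** Symmetrization over sample-dependent classes goes back at least to Shawe-Taylor et al. (1998); see also Foster et al. (2019). Lemma 4 plays the role of their probable smoothness condition. Gram matrices with the diagonal removed are standard in spectral methods (Abbe et al., 2022). Lemma 5 is related to the row reweighting of Cohen et al. (2015), and its entropy step follows the argument of Impagliazzo et al. (2014).
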